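# Wigner–Dyson Statistics of Interacting Fermions: a Transition from the Orthogonal to the Unitary Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spinless fermions near half filling, with GOE hopping and an attractive mean-field interaction in one Gaussian channel that is odd under time reversal. The many-body Hamiltonian is real for every coupling $g$. For bounded $g$ outside a polynomially small neighbourhood of $g_c=3\pi/4$, we determine its individual low-lying levels to an accuracy better than the level spacing. Below $g_c$ the quasiparticle levels have GOE statistics. Above $g_c$ the many-body levels form doublets and the quasiparticle levels have GUE statistics.

## I. INTRODUCTION

For independent electrons in a chaotic sample, the level statistics are fixed by the symmetry of the Hamiltonian [1]. Kamenev and Mézard [2] obtained the two-level function of the unitary class from fermionic replicas, and traced its oscillating part to a saddle point that breaks replica symmetry. They closed by asking what such saddle points mean for interacting electrons, to which supersymmetry does not apply. Behind this lies a more basic question. Do interacting electrons have Wigner–Dyson levels at all, and does the symmetry of the Hamiltonian still determine their class?

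The usual answer in physics is the universal Hamiltonian [3,4], in which the one-particle levels keep their statistics. Murthy and Mathur [5] and Murthy and Shankar [6] argued that this description ends at a disordered Pomeranchuk transition. Beyond it, a channel that is odd under time reversal should break that symmetry spontaneously [7]. These predictions rest on renormalization-group and large-$N$ arguments. Rigorous work on the mean-field Fermi gas gives the correlation energy and the collective bosonic excitations [8,9]. Rigorous Wigner–Dyson universality concerns one-particle matrices [10–12].

We prove a one-channel version of the predicted phase diagram, at the resolution of single many-body levels. In the ordered phase a real Hamiltonian, with no magnetic field, produces the unitary statistics computed in Ref. [2]. The interaction alone thus changes the Dyson class.

The fermions are spinless and near half filling, and the interaction has one Gaussian mean-field channel. We treat excitations of up to $N^\delta$ level spacings and bounded couplings with $|g-g_c|\ge N^{-\delta}$, for a small $\delta>0$. The proof does not use replicas.

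Section II states the result. Section III locates the saddle points, and Section IV treats the fluctuations around them. Section V identifies the levels. Sections VI and VII discuss the method and what remains open, and three appendices complete the proof.

## II. LEVEL STATISTICS

Let $H$ and $B$ be independent centred Gaussian Hermitian $N\times N$ matrices with

$$\mathbb E H_{ij}H_{kl}=\frac{\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl}}N,\qquad \mathbb E B_{ij}B_{kl}=\frac{\delta_{il}\delta_{jk}-\delta_{ik}\delta_{jl}}N .$$

Thus $H$ is a GOE matrix, and $B$ is purely imaginary, like a current. On the fermionic Fock space over $\mathbb C^N$ write $d\Gamma(Y)=\sum Y_{xy}c_x^*c_y$ and $c(f)=\sum\bar f_xc_x$. The Hamiltonian is

$$\mathcal H=d\Gamma(H)-\frac g{2N}\,d\Gamma(B)^2 . \tag{1}$$

It is a real symmetric matrix in the occupation basis. Put

$$\chi=\frac4{3\pi},\quad g_c=\frac1\chi,\quad w=\max\Big(1,\frac g{g_c}\Big),\quad \sigma=\sqrt{w^2-1},\quad y_0=\frac\sigma g,\quad M=H-\sigma B .$$

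Let $E_0(n)\le E_1(n)\le\dots$ be the $n$-particle eigenvalues of $\mathcal H$, and let $E_j^0(n)$ be those of the free Hamiltonian $d\Gamma(M)$. An event has *overwhelming probability* if it fails with probability at most $N^{-L}$, for every fixed $L$ and all large $N$.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. Fix $g_{\max}$, and let $0<g\le g_{\max}$ with $|g-g_c|\ge N^{-\delta}$. Put $d=1$ if $g<g_c$ and $d=2$ if $g>g_c$. With overwhelming probability there are real numbers $E_*$ and $\Sigma$ such that*

$$\big|E_{dj+i}(n)-E_*-\Sigma n-E_j^0(n)\big|\le N^{-1.01},\qquad 0\le i<d, \tag{2}$$

*whenever $|n-N/2|\le N^\delta$ and $E_j^0(n)-E_0^0(n)\le N^{-1+\delta}$. If $g>g_c$, these levels also satisfy $E_{2j+1}(n)-E_{2j}(n)\le e^{-\sqrt N}$.*

The addition energies $\mu_n=E_0(n)-E_0(n-1)$ give the positions of the Coulomb blockade peaks.

**Corollary 2.** *Under the same assumptions, let $n=\lfloor N/2\rfloor$ and $\Delta=\pi w/N$, and fix $k$. As $N\to\infty$, the spacings $(\mu_{n+i}-\mu_{n+i-1})/\Delta$, $1\le i\le k$, have the joint law of $k$ consecutive bulk gaps at unit density of the GOE if $g<g_c$, and of the GUE if $g>g_c$. The excitation gap $(E_d(n)-E_0(n))/\Delta$ has the corresponding one-gap law.*

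*Proof.* Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $M$. By (2), $\mu_n=\lambda_n+\Sigma+o(1/N)$ and $E_d(n)-E_0(n)=\lambda_{n+1}-\lambda_n+o(1/N)$. For $g<g_c$ we have $M=H$.

For $g>g_c$, $M$ belongs to the Pandey–Mehta ensemble [13], with $\sigma^2\gg t=N^{-1/2}$. It therefore has the law of $M'+\sqrt t\,G$, where $G$ is a GUE matrix and $M'$ is an independent Wigner matrix. Landau's two-fluid picture plays no role here; only the following one-particle result is needed. Landon and Yau [12] prove that, when $M'$ obeys the local semicircle law, any fixed number of consecutive bulk gaps of such a sum, rescaled by the local density, have asymptotically the GUE law. The local law holds by Ref. [10]. The gap laws do not depend on the bulk label [11]. ∎

**Conventions.** Put $\Lambda=N^\delta$. We write $a\lesssim b$, or $a=O(b)$, if $|a|\le\Lambda^Cb$ for large $N$, with an absolute constant $C$. For operators, $O(\cdot)$ refers to the norm. We choose $\delta$ last, so that any fixed power of $N$ dominates all factors $\Lambda^C$. Sums over energy scales are dyadic and have at most $C\log N$ terms. We also write $A\circ A'=(AA'+A'A)/2$.

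Let $u_k$ be the eigenvectors of $M$, and put $p=\mathbf 1(M<0)$ and $\Pi_\epsilon=\mathbf 1(|M|\le\epsilon)$. Appendix A proves the following lemma. The rest of the argument is deterministic on its event.

**Lemma 3.** *With overwhelming probability:*

*(a) $\|H\|,\|B\|\le3$, and $\operatorname{rank}\Pi_\epsilon\lesssim N\epsilon$ for $\epsilon\ge1/N$. Also $|\lambda_n|\lesssim1/N$ for $|n-N/2|\le\Lambda$. Uniformly in $|t|\le4g_{\max}+1$,*
$$\min\operatorname{spec}d\Gamma(H-tB)=-N\chi\sqrt{1+t^2}+O(1).$$

*(b) $\|\Pi_\epsilon B\Pi_\epsilon\|\lesssim\sqrt\epsilon$ for $\epsilon\ge N^{-2/3}$.*

*(c) $\operatorname{Tr}pB=Ny_0+O(N^{1/4})$.*

*(d) Let $\vartheta=N^{-1/20}$ and $\eta=N^{-1/2}$. For every real function $f$ with $|f|\le1$ and Lipschitz constant at most $1/\vartheta$, there is a real $m=O(1)$ with $\|\Pi_\eta(Bf(M)B-m)\Pi_\eta\|\lesssim\vartheta$.*

## III. SADDLE POINTS

The order parameter is $X=d\Gamma(B)/N$, and $\|X\|\le3$. Its mean-field energy is

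$$U(y)=\tfrac g2y^2-\chi\sqrt{1+g^2y^2}.$$

For $g>g_c$ we have $U(y)-U(y_0)=(\sqrt{1+g^2y^2}-w)^2/2g$. For $g<g_c$ we have $U(y)-U(0)\ge\frac g2(1-g\chi)y^2$. In both cases $U(y)-U(y_0)\gtrsim g(|y|-y_0)^2$.

**Lemma 4.** $\ \mathcal H-NU(y_0)+\Lambda^C\gtrsim gN(|X|-y_0)^2$.

*Proof.* We localize $X$ with $\psi_y=(N/\pi)^{1/4}e^{-N(X-y)^2/2}$. For any operator $A$,
$$\int\psi_yA\psi_y\,dy=\mathbb E\,e^{i\zeta X}Ae^{-i\zeta X},$$
where $\zeta$ is a centred Gaussian variable of variance $N/2$. This differs from $A$ by at most $\frac N4\|[X,[X,A]]\|$, which is bounded for $A=d\Gamma(H)$. Since $\int\psi_y^2(X-y)^2dy=1/2N$, we get

$$\mathcal H=\int\psi_y\Big[d\Gamma(H-gyB)+\tfrac{Ng}2y^2\Big]\psi_y\,dy+O(1).$$

For $|y|\le4$ the bracket is at least $NU(y)-O(1)$, by Lemma 3(a). For $|y|>4$, $\psi_y$ is exponentially small. Now insert the lower bound on $U$. ∎

To isolate the well at $+y_0$, put $F=N\,\mathbf 1(X<0)$ if $g>g_c$, and $F=0$ otherwise. Let $\mathcal H_+=\mathcal H+F$. Define

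$$\Phi(Y)=N^{-1/2}\big(d\Gamma(Y)-\operatorname{Tr}pY\big),\qquad \phi=\sqrt N(X-y_0)=\Phi(B)+z .$$

Here $|z|\lesssim N^{-1/4}$ by Lemma 3(c). The commutation rules are

$$[\Phi(Y),\Phi(Y')]=N^{-1}\operatorname{Tr}p[Y,Y']+N^{-1/2}\Phi([Y,Y']),\qquad [c(f),\Phi(Y)]=N^{-1/2}c(Y^*f). \tag{3}$$

Let $c_k=c(u_k)$. Put $a_k=c_k$ if $\lambda_k>0$ and $a_k=c_k^*$ otherwise. We introduce an artificial gap $s$ by

$$h=\operatorname{sgn}(M)\max(|M|,s),\qquad e_k=\max(|\lambda_k|,s),\qquad T_s=\sum_ke_ka_k^*a_k .$$

Then $\mathcal H_+=T_0+V+\text{const}$, where $V=-\frac g2\phi^2+F$ and the constant is $NU(y_0)+O(1)$. Lemma 4 gives $T_0+V+\Lambda^C\gtrsim g\phi^2$. Since $T_0\le T_0+V+\frac g2\phi^2$, it follows that

$$T_0+V+\Lambda^C\gtrsim T_0. \tag{4}$$

For $1/N\le s\le N^{-1/5}$ and $0\le\alpha\le1$, let $\mathcal K$ be $T_s+\alpha V$ minus its ground-state energy on the whole Fock space. Put $P_E=\mathbf 1(\mathcal K\le E)$ and $S=(\mathcal K+1)^{-1/2}$. From now on $\Pi_\epsilon=\mathbf 1(|h|\le\epsilon)$. This is the previous projection if $\epsilon\ge s$, and zero otherwise.

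**Lemma 5.** *We have $T_s+\phi^2+F\lesssim\mathcal K+1$ and $\|\Phi(Y)S\|\lesssim\|Y\|$ for every matrix $Y$.*

*Proof.* The blocks $Y(1-p)$ and $pYp$ contribute $N^{-1/2}\sum A_ka_k$ to $\Phi(Y)$, with $\|A_k\|\le2\|Y\|$. By Cauchy–Schwarz and Lemma 3(a),

$$\sum_k\|a_k\Psi\|\le\Big(\sum_ke_k^{-1}\Big)^{1/2}\|T_s^{1/2}\Psi\|\lesssim\sqrt N\,\|T_s^{1/2}\Psi\|.$$

The block $(1-p)Yp$ contributes $A^*$, where $A$ is of the type just treated and $[A,A^*]\le\|Y\|^2$. Hence $\|\Phi(Y)\Psi\|\lesssim\|Y\|\,\|(T_s+1)^{1/2}\Psi\|$.

Since $F\lesssim\phi^2$, the Fermi sea has energy $O(1)$. Finally, (4) and $T_s\ge T_0$ give $T_s+\alpha V+\Lambda^C\gtrsim T_s$. ∎

Appendix C shows that $FP_1$, $[F,A]P_1$ and $P_1[F,A]$ have norm at most $e^{-\sqrt N}$ when $A=c(f)$ or $A=\Phi(Y)$, with $\|f\|,\|Y\|\le1$. We drop such terms whenever they stand next to a projection $P_E$ with $E\le1$.

## IV. COLLECTIVE MODE

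Fix a cutoff $\theta\in[N^{-1/2},1]$. Let $\mathfrak p$ be the space of matrices whose entries $Y_{kl}$, in the basis $u_k$, vanish unless $\lambda_k\lambda_l<0$ and $\max(e_k,e_l)>\theta$. Equip it with the product $\langle Y,Y'\rangle=N^{-1}\operatorname{Tr}Y^*Y'$. On $\mathfrak p$ define

$$JY=[Y,p],\qquad(\omega Y)_{kl}=(e_k+e_l)Y_{kl}.$$

Then $J$ is a self-adjoint involution, $\omega\ge\theta$, and $[h,Y]=\omega JY$. Let $b$ be the projection of $B$ onto $\mathfrak p$, and put

$$r=\phi-\Phi(b),\qquad\chi_\theta=\langle b,\omega^{-1}b\rangle .$$

By (3), for $Y\in\mathfrak p$,

$$[\mathcal K,\Phi(Y)]=\Phi(\omega JY)-\alpha g\langle b,JY\rangle\phi-\alpha gN^{-1/2}\phi\circ\Phi([B,Y])+\alpha[F,\Phi(Y)]. \tag{5}$$

**Lemma 6.** *We have $\chi_\theta\lesssim1$ and $1-g\chi_\theta\gtrsim1$. Moreover $\|SrS\|\lesssim\varrho$, where $\varrho=N^{-1/4}+\sqrt\theta$ if $\theta\ge s$, and $\varrho=N^{-1/4}$ if $\theta<s$.*

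*Proof.* Let $\theta_0=N^{-1/10}$. By Lemma 3(a,b), the pairs with both energies below $\theta_0$ contribute at most $\sum_{\epsilon\le\theta_0}O(\epsilon+N^{-2/3})=O(\theta_0)$ to $\chi_\theta$. The other pairs contribute at most $\chi'$, the value of $\chi_{\theta_0}$ at $s=0$.

With these parameters take $Y=J\omega^{-1}b$. It is anti-Hermitian and has norm $O(1/\theta_0)$. Use $e^{tY}pe^{-tY}$ as a trial projection for $M-tB$. Lemma 3(a) gives

$$-N\chi\sqrt{1+(\sigma+t)^2}\le\operatorname{Tr}p(M-tB)-\tfrac N2t^2\chi'+O(1+Nt^3\theta_0^{-3}).$$

Take $t=N^{-2/5}$ and expand. The linear terms match by Lemma 3(c), since $\chi\sigma/w=y_0$. Hence $\chi'\le\chi w^{-3}+O(N^{-1/10})$. The number $g\chi w^{-3}$ equals $g/g_c$ below the transition and $(g_c/g)^2$ above it. This proves the first two claims.

The operator $r$ has three parts. The first is $z$. The second comes from the pairs inside $\Pi_\theta$, and is bounded by Lemmas 3(b) and 5. The third is $\Phi(pBp+(1-p)B(1-p))$, which is a form in $a_k^*a_l$.

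To bound it, put $\hat e=\max(|M|,N^{-1/2})$. Then $\sum\hat e_ka_k^*a_k\lesssim T_s+1$. A dyadic block decomposition and Lemma 3(b) give $\|\hat e^{-1/2}B\hat e^{-1/2}\|\lesssim N^{1/4}$. So the third part has form bound $O(N^{-1/4})$. ∎

**Lemma 7.** *If $E\le\min(E',1)$, then $\|P_E\phi P_{E'}\|\lesssim\sqrt{E'}+N^{-1/4}$.*

*Proof.* By Lemma 5 we may assume $E=E'\le1$. Take $\theta=\max(E,N^{-1/2})$ and $Y=J\omega^{-1}b$.

The part of $b$ with $\max(e_k,e_l)\in(\epsilon/2,\epsilon]$ has norm $O(\sqrt\epsilon)$. Writing $\omega^{-1}=\int_0^\infty e^{-t\omega}dt$, with $e^{-t\omega}Y=e^{-t|h|}Ye^{-t|h|}$, we get $\|Y\|\lesssim\theta^{-1/2}$. Equation (5) reads

$$(1-\alpha g\chi_\theta)\phi=[\mathcal K,\Phi(Y)]+r+\alpha gN^{-1/2}\phi\circ\Phi([B,Y]).$$

Between two factors $P_E$, the right side is $O(E\theta^{-1/2}+\varrho+(N\theta)^{-1/2})$. ∎

The next lemma splits $\phi$ into raising and lowering parts. It is proved in Appendix B. Put

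$$\nu=(1-g\chi_\theta)\theta,\qquad\varepsilon=\varrho+N^{-1/2}/\theta .$$

**Lemma 8.** *There are matrices $Z_t$ and numbers $D(t)\ge0$, for $t\ge0$, with $\|Z_t\|\lesssim1$, $D(t)\lesssim e^{-\nu t/2}/(1+t)$ and $b=Z_0+Z_0^*$. For $E\le\nu/4$ they satisfy*

$$[\Phi(Z_t),\phi]=D(t)+N^{-1/2}\Phi([Z_t,B]),\qquad\|\Phi(Z_t)P_E\|\lesssim\varepsilon, \tag{6}$$

$$\|P_E\phi e^{-t\mathcal K}-P_Ee^{-t\mathcal K}\Phi(Z_t)\|\lesssim\varepsilon(1+t^{-1/2}). \tag{7}$$

**Lemma 9.** *For $s=s_0:=N^{-1/5}$, the ground state of $\mathcal K$ is unique, has particle number $\operatorname{rank}p$, and has a gap $\gtrsim s_0$.*

*Proof.* Take $\theta=s_0/2$, so that $\varepsilon\lesssim N^{-1/4}$ and $\nu\gtrsim s_0$. Since $[\mathcal K,\phi]=\Phi([h,B])$, Lemma 5 gives $\|S^{-1}\phi P_1\|\lesssim1$.

Write $\phi^2=(\Phi(Z_0)+\Phi(Z_0)^*+r)\phi$ and use (6). Every unit vector in the range of $P_{\nu/4}$ has

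$$\langle V\rangle=-\tfrac g2D(0)+O(N^{-1/4}).$$

The gap is a continuous, piecewise analytic function of $\alpha$, equal to $s_0$ at $\alpha=0$. By the Hellmann–Feynman formula, its derivative is $O(N^{-1/4})$ wherever the gap is at most $\nu/4$. Since $N^{-1/4}\ll\nu$, it never falls below $\nu/8$. The particle number of the ground state is then constant in $\alpha$. ∎

## V. QUASIPARTICLE LEVELS

From now on $\alpha=1$. The equation of motion of a fermion is

$$[c(f),\mathcal K]=c(hf)+I(f),\qquad I(f)=-gN^{-1/2}\phi\circ c(Bf)+[c(f),F]. \tag{8}$$

Let $\xi(E)$ be the supremum of $\|P_EI(f)P_{\min(E,1)}\|$ and $\|P_{\min(E,1)}I(f)P_E\|$ over $f\in\operatorname{Ran}\Pi_E$ with $\|f\|\le1$. This function is nondecreasing, and $\xi\lesssim N^{-1/2}$ by Lemma 5.

Suppose that $v_\pm$ lie in the spectral subspaces $\pm h>E$. Differentiating $e^{-t\mathcal K}c(e^{-th}v)e^{t\mathcal K}$ gives the pull-through formulas

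$$c(v_+)P_E=-\int_0^\infty e^{-t\mathcal K}I(e^{-th}v_+)e^{t\mathcal K}P_E\,dt,\qquad P_Ec(v_-)=\int_0^\infty P_Ee^{t\mathcal K}I(e^{th}v_-)e^{-t\mathcal K}dt. \tag{9}$$

Suppose further that $v_\pm$ lie in the shell $\epsilon/2<|h|\le\epsilon$, with $E\le\min(1,\epsilon/4)$. Decompose the unrestricted side of (9) into energies at most $\epsilon$ and dyadic ranges $(E'/2,E']$. The piece at scale $E'\ge\epsilon$ has norm at most $C\|v_\pm\|\xi(E')/E'$. Therefore

$$\|c(v_+)P_E\|,\ \|P_Ec(v_-)\|\lesssim\|v_\pm\|\sum_{E'\ge\epsilon}\frac{\xi(E')}{E'}. \tag{10}$$

Combining the same pieces with Lemma 7 gives

$$\|P_E\phi c(v_+)P_E\|,\ \|P_Ec(v_-)\phi P_E\|\lesssim\|v_\pm\|G(\epsilon),\qquad G(\epsilon)=\sum_{E'\ge\epsilon}(\sqrt{E'}+N^{-1/4})\frac{\xi(E')}{E'}.$$

For $v\in\operatorname{Ran}\Pi_{2E}$, the first formula in (9) still holds after projecting on the left onto a range $(E'/2,E']$ with $E'\ge16E$. Hence
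$$\|P_E\phi c(v)P_E\|\lesssim\|v\|\big(\sqrt E+N^{-1/4}+G(E)\big).$$

Now let $f\in\operatorname{Ran}\Pi_E$ be a unit vector, with $N^{-2/3}\le E\le1$. By Lemma 3(b), the part of $Bf$ at scale $\epsilon\ge E$ has norm $O(\sqrt\epsilon)$. Reordering $\phi$ and $c(v)$ costs $O(N^{-1/2}\|v\|)$. So for any $\kappa\ge2E$,

$$\|P_E\,\phi\circ c(\Pi_\kappa Bf)\,P_E\|\lesssim\sqrt E(\sqrt E+N^{-1/4})+\sum_{E\le\epsilon\le2\kappa}\sqrt\epsilon\,\big(G(\epsilon)+N^{-1/2}\big). \tag{11}$$

The bound $\xi\lesssim N^{-1/2}$ gives $G(\epsilon)\lesssim(N\epsilon)^{-1/2}$ for $\epsilon\ge N^{-1/2}$. Taking $\kappa=\|h\|+2$ in (11), we get $\xi(E)\lesssim N^{-1/2}E$ for $E\ge N^{-1/2}$. By monotonicity,

$$\xi(E)\lesssim N^{-1/2}E+N^{-1}\quad\text{for all }E. \tag{12}$$

Inserting this back gives

$$\sum_{E'\ge\epsilon}\frac{\xi(E')}{E'}\lesssim N^{-1/2}+\frac1{N\epsilon},\qquad G(\epsilon)\lesssim N^{-1/2}\quad(\epsilon\ge N^{-2/3}). \tag{13}$$

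At low energy, (12) says that $I(f)$ is of the order of the level spacing. We show next that it is only a shift of the chemical potential.

**Lemma 10.** *Let $s=1/N$, $E=N^{-2/3}$ and $P=P_E$. There is a real $\Sigma=O(1/N)$ such that every unit vector $f\in\operatorname{Ran}\Pi_E$ satisfies*
$$\|P(I(f)-\Sigma c(f))P\|\lesssim N^{-1-1/40}.$$

*Proof.* Take $\vartheta$ and $\eta$ as in Lemma 3(d). By (11) and (13), the part $\Pi_\vartheta Bf$ contributes $O(N^{-13/12}+N^{-1}\sqrt\vartheta)$ to $PI(f)P$. This is within the claimed error.

Let $v_\pm$ be the parts of $Bf$ with $\pm M>\vartheta$. By (3),

$$\phi\circ c(v_++v_-)=\phi c(v_+)+c(v_-)\phi+\tfrac12N^{-1/2}c(B(v_+-v_-)).$$

Use Lemma 8 with $\theta=N^{-1/3}$, so that $\varepsilon\lesssim N^{-1/6}$. Put $v_t=e^{-tM}v_+$, which has norm at most $3e^{-t\vartheta}$. Insert (9) into $P\phi c(v_+)P$ and make three replacements.

1. By (7), replace $P\phi e^{-t\mathcal K}$ with $Pe^{-t\mathcal K}\Phi(Z_t)$. The integrated error is $O(N^{-1/2}\varepsilon/\vartheta)$.
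2. Replace $e^{\pm t\mathcal K}P$ with $P$. The error is $O(N^{-1/2}E/\vartheta^2)$.
3. By (6), replace $\Phi(Z_t)I(v_t)$ with the commutator $[\Phi(Z_t),-gN^{-1/2}\phi\circ c(Bv_t)]$. The error is $O(N^{-1/2}\varepsilon/\vartheta)$.

Between two factors $P$, this commutator equals $-gN^{-1/2}D(t)c(Bv_t)+O(N^{-1}\|v_t\|)$, by (3) and (6). Consequently

$$P\phi c(v_+)P=gN^{-1/2}\int_0^\infty D(t)\,Pc(Bv_t)P\,dt+O(N^{-1/2-1/10}).$$

For $Pc(v_-)\phi P$, use the second formula in (9) and the adjoints of (6) and (7). The result is the same expression with $v_t=e^{tM}v_-$ and the opposite sign. Altogether

$$PI(f)P=N^{-1}Pc(Bk(M)Bf)P+O(N^{-1-1/40}),$$

$$k(x)=-\operatorname{sgn}(x)\,\mathbf 1(|x|>\vartheta)\Big[\frac g2+g^2\int_0^\infty D(t)e^{-t|x|}dt\Big].$$

The function $k$ is $O(1)$. By (10) and (13), we may replace $Bk(M)Bf$ by its projection under $\Pi_\eta$, at a total cost $O(N^{-3/2})$.

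Interpolate $k$ linearly across $[-\vartheta,\vartheta]$. By Lemma 3(b), this changes $\Pi_\eta Bk(M)B\Pi_\eta$ by $O(\vartheta)$. The new function has Lipschitz constant $O(1/\vartheta)$, and Lemma 3(d) finishes the proof. ∎

We must also exclude low-lying states that are not made of quasiparticles.

**Lemma 11.** *For $s=\tau:=N^{-0.99}$, the ground state of $\mathcal K$ is unique, has particle number $\operatorname{rank}p$, and has a gap at least $\tau/4$.*

*Proof.* Let $\Psi$ be any unit vector in the range of $P_{\tau/4}$. By (10) and (13), $\|a_k\Psi\|\lesssim N^{-1/2}+1/(Ne_k)$. Hence $\mathcal N=\sum_{e_k\le s_0}a_k^*a_k$ satisfies

$$\langle\Psi,\mathcal N\Psi\rangle\lesssim s_0+\frac1{N\tau}\lesssim N^{-0.01}.$$

Now $T_\tau\le T_{s_0}\le T_\tau+s_0\mathcal N$. So the mean excitation energy of $\Psi$ for $T_{s_0}+V$ is $O(\tau+s_0N^{-0.01})$. By Lemma 9, $\Psi$ has overlap $1-o(1)$ with the ground state of that operator. Two orthogonal vectors cannot both have this property. The overlap also fixes the particle number. ∎

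**Proof of Theorem 1.** Take $s=1/N$ and $\mathcal W=\{k:|\lambda_k|\le\tau\}$, so that $|\mathcal W|\lesssim N^{0.01}$. For $s'\in\{0,1/N,\tau\}$ put

$$\mathcal T_{s'}=\sum_{k\in\mathcal W}\big(\max(|\lambda_k|,s')+\Sigma\operatorname{sgn}\lambda_k\big)a_k^*a_k,\qquad\mathcal K'=\mathcal K-\mathcal T_{1/N}.$$

Then $\mathcal K'+\mathcal T_{s'}$ equals $T_{s'}+V$ up to a constant independent of $s'$. Also $\|\mathcal T_{s'}\|\lesssim N^{-0.98}$, which is much smaller than $\ell:=N^{-0.97}$. For $k\in\mathcal W$, (8) gives

$$[c_k,\mathcal K']=I(u_k)-\Sigma c_k=:\tilde I_k .$$

*Step 1: the resolvent of $\mathcal K'$ almost commutes with the modes in $\mathcal W$.* Let $R=(\mathcal K+\ell)^{-1}$. Split both sides of $R\tilde I_kR$ into energies up to $N^{-2/3}$, dyadic ranges up to 1, and energies above 1.

The lowest block is controlled by Lemma 10. The other blocks with one side below 1 are controlled by (13). For the last block use $\|FS^2\|\le\sqrt N\|F^{1/2}S\|\lesssim\sqrt N$. This gives

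$$\ell^2\|R\tilde I_kR\|\lesssim N^{-1-1/40}+\ell N^{-1/3}+\ell^2\sqrt N\lesssim N^{-1.025}.$$

The operator $R'=(\mathcal K'+\ell)^{-1}$ satisfies $\|R'R^{-1}\|\le2$. Hence $\ell^2\|[c_k,R']\|\lesssim N^{-1.025}$.

*Step 2: exact decoupling.* Average $R'$ over conjugation by the group generated by the unitaries $c_k+c_k^*$ and $i(c_k-c_k^*)$, $k\in\mathcal W$. The average $\bar R$ is positive definite, and a telescoping sum gives

$$\ell^2\|\bar R-R'\|\lesssim|\mathcal W|\,N^{-1.025}\lesssim N^{-1.015}.$$

The modes in $\mathcal W$ generate a full matrix algebra, so Fock space factorizes as $\mathcal F_{\mathcal W}\otimes\mathcal F'$. The average is the normalized partial trace over $\mathcal F_{\mathcal W}$. Thus $\bar R=(\mathcal M+\ell)^{-1}$, where $\mathcal M$ acts on $\mathcal F'$ only and conserves particle number. For $\mathcal T=\mathcal T_{s'}$,

$$(\mathcal K'+\mathcal T+\ell)^{-1}-(\mathcal M+\mathcal T+\ell)^{-1}=(1+R'\mathcal T)^{-1}(R'-\bar R)(1+\mathcal T\bar R)^{-1}.$$

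By Weyl's inequality, the ordered eigenvalues below $\ell$ of $\mathcal K'+\mathcal T$ and of $\mathcal M+\mathcal T$ agree within $O(N^{-1.015})$. This holds in each particle-number sector.

*Step 3: the spectrum.* First take $s'=\tau$. Then $\mathcal T_\tau\ge0$, and its kernel in $\mathcal F_{\mathcal W}$ is the Fermi sea. By Lemma 11, $\mathcal M$ has a simple lowest eigenvalue $m_0$, with a gap at least $\tau/5$. Its eigenvector and that Fermi sea together contain $\operatorname{rank}p$ particles.

Now take $s'=0$. We have $\mathcal T_0\ge-\sum_k(|\Sigma|-|\lambda_k|)_+\ge-O(1/N)$. So every eigenstate of $\mathcal M+\mathcal T_0$ below $m_0+\tau/6$ has $\mathcal M$ in its ground state. In the $n$-particle sector these eigenvalues are $m_0+\Sigma(n-\operatorname{rank}p)$ plus eigenvalues of $\sum_{k\in\mathcal W}|\lambda_k|a_k^*a_k$.

Below $\tau$, the latter are exactly the eigenvalues of $T_0=d\Gamma(M)-\operatorname{Tr}pM$. By Lemma 3(a), the levels considered in the theorem have $T_0=O(1/N)$ and $n-\operatorname{rank}p=O(1)$. The eigenvalues of $\mathcal H_+$ therefore satisfy

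$$E_j^+(n)=E_*+\Sigma n+E_j^0(n)+O(N^{-1.015}). \tag{14}$$

For $g<g_c$ we have $\mathcal H_+=\mathcal H$, and (14) is the theorem. For $g>g_c$, Appendix C shows that $E_{2j}(n)$ and $E_{2j+1}(n)$ both lie within $\frac12e^{-\sqrt N}$ of $E_j^+(n)$. ∎

## VI. DISCUSSION OF THE METHOD

Mean-field theory alone does not give Theorem 1. The term $\frac g2\phi^2$ that it discards is of order one, which is $N$ level spacings. We never compute the ground-state energy to the accuracy $1/N$. We show instead that the interaction, after a shift of the chemical potential, almost commutes with the fermions nearest the Fermi energy. The auxiliary gaps $s_0$ and $\tau$ then exclude any further low-energy degree of freedom.

Several ingredients are borrowed. The saddle points and the enlarged spacing $\Delta$ follow the picture of Ref. [6]. Lemma 4 is an IMS localization. Kinetic-energy bounds like Lemma 5 appear in Ref. [14], and the pull-through formula is familiar from Ref. [15]. The operators $\Phi(Z_t)$ are the modes of the random phase approximation [8,9], and $k$ is a $GW$ self-energy. Averaging over unitaries to decouple a subsystem is the device of Ref. [16].

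Lemma 3(b) is an eigenstate thermalization bound in the sense of Ref. [17]. In the ordered phase the observable $B$ is a function of $M$ itself, so it needs the separate argument of Appendix A.

## VII. CONCLUSION AND PERSPECTIVES

In the model (1), near half filling and away from $g_c$, the quasiparticles have Wigner–Dyson statistics on both sides of the transition. Their class is set by the symmetry of the saddle point, which can be lower than that of the Hamiltonian. For $g>g_c$ the limiting level process has the pair correlation $1-(\sin\pi x/\pi x)^2$. Its oscillating part is the term that Kamenev and Mézard obtained from replica symmetry breaking. Time reversal survives in the doubling of the many-body levels.

The theorem does not cover the critical point. Heuristically, for $|g-g_c|$ of order $1/N$, fluctuations of the order parameter mix neighbouring levels, and no free-fermion description should hold [6]. Finding the limiting statistics there is the natural next problem. Spin and short-range interactions of fixed strength are also not treated here.

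## APPENDIX A

We prove Lemma 3. We use the rigidity theorem of Erdős, Yau and Yin [10]. It applies to Hermitian matrices with independent centred Gaussian entries whose variances are comparable to $1/N$ and sum to one in each row. With overwhelming probability, the eigenvalue counting function then differs from $N$ times the semicircle distribution function by at most $N^\delta$, uniformly in the energy.

This applies to $H-tB$ after division by $\sqrt{1+t^2}+O(1/N)$. The mean of $\max(x,0)$ under the semicircle law is $\chi$. Part (a) follows, using a net in $t$ and the standard Gaussian norm bounds.

Write $B=-\sigma w^{-2}M+\tilde B$, where $\tilde B=w^{-2}(B+\sigma H)$. It suffices to prove (b) and (d) for $\tilde B$. Since $\operatorname{Tr}pM=-N\chi w+O(1)$, part (c) reduces to $\operatorname{Tr}p\tilde B=O(N^{1/4})$.

Expand $M=\sum\gamma_iM_i$ and $\tilde B=\sum\gamma_i\tilde B_i$ in independent standard Gaussians $\gamma_i$. The covariances give

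$$\sum_i\operatorname{Tr}\tilde B_iX_1\tilde B_iX_2=\frac{\operatorname{Tr}X_1\operatorname{Tr}X_2}{Nw^2}+\frac{\sigma^2-1}{Nw^4}\operatorname{Tr}X_1^TX_2,\qquad\sum_i\operatorname{Tr}\tilde B_iX_1M_iX_2=\frac{2\sigma}{Nw^2}\operatorname{Tr}X_1^TX_2. \tag{A1}$$

The second sum contains no product of traces. This is why the dependence between $\tilde B$ and $M$ is harmless. In the expectations below we use (a) freely. Its exceptional event is negligible, because all quantities have polynomially bounded moments.

**Part (b).** Put $W=\epsilon^2(M^2+\epsilon^2)^{-1}$ and $Y=W^{1/2}\tilde BW^{1/2}$. Then $0\le W\le1$ and $\operatorname{Tr}W\lesssim N\epsilon$. In $\mathbb E\operatorname{Tr}Y^{2q}=\mathbb E\operatorname{Tr}(\tilde BW)^{2q}$, integrate one factor $\tilde B$ by parts. We use Hölder's inequality for Schatten norms, which are invariant under transposition.

If the derivative hits another $\tilde B$, we get the first sum in (A1). Its arguments are $X_j=W^{1/2}Y^{a_j}W^{1/2}$, with $a_1+a_2=2q-2$. The term is at most

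$$\frac CN\|X_1\|_1\|X_2\|_1\le\frac CN(\operatorname{Tr}W)^{1+1/q}\|Y\|_{2q}^{2q-2}.$$

If it hits $W$, use $\partial_iW=-\epsilon^{-2}W(MM_i+M_iM)W$ and $\|MW^{1/2}\|\le\epsilon$. We get the second sum in (A1), with $2q-1$ factors $Y$ intact. The term is at most $CN^{1/2q}(N\epsilon)^{-1}\|Y\|_{2q}^{2q-1}$.

Hölder's inequality for the expectation now gives

$$\big(\mathbb E\|Y\|_{2q}^{2q}\big)^{1/2q}\lesssim N^{1/2q}\Big(\sqrt\epsilon+\frac1{N\epsilon}\Big).$$

Take $q$ large, and apply Markov's inequality at each dyadic $\epsilon\ge N^{-2/3}$. Since $\|\Pi_\epsilon\tilde B\Pi_\epsilon\|\le2\|Y\|$, this proves (b).

**Part (d).** First let $f=\cos tM$ or $f=\sin tM$, with $|t|\le N^{1/8}$. Put $m=\operatorname{Tr}f/(Nw^2)$ and $\epsilon=\eta$, and let $Y=W^{1/2}(\tilde Bf\tilde B-m)W^{1/2}$. Integrate the first $\tilde B$ of one factor $Y$ by parts.

Its contraction with the neighbouring $\tilde B$ cancels the term $m$. The remainder is at most $CN^{-1+1/2q}\|Y\|_{2q}^{2q-1}$. Derivatives of the other factors $\tilde B$ and $W$ are bounded as in (b), with extra bounded matrices inserted.

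Derivatives of $f$ or $m$ are bounded by Duhamel's formula and the second identity in (A1). Each gives at most $C|t|N^{-1+1/q}\|Y\|_{2q}^{2q-2}$. Hence, with overwhelming probability,

$$\|Y\|\lesssim\sqrt\eta+(N\eta)^{-1}+\sqrt{|t|/N}\lesssim N^{-1/4}.$$

Now take a general $f$, on a fixed interval containing the spectrum. By Jackson's theorem it is within $O(\vartheta)$ of a trigonometric polynomial of degree $\vartheta^{-2}$ with bounded coefficients. The total error is $O(\vartheta+\vartheta^{-2}N^{-1/4})=O(\vartheta)$.

**Part (c).** Let $f$ be a smooth step, equal to 1 below $-\eta$ and to 0 above $\eta$. By (a) and (b),
$$|\operatorname{Tr}(p-f(M))\tilde B|\lesssim N\eta^{3/2}=N^{1/4}.$$
The divided differences of $f$ satisfy $|f[\lambda_k,\lambda_l]|\le C/(|\lambda_k|+\eta)$. Integration by parts and (A1) give

$$\mathbb E\operatorname{Tr}\tilde Bf(M)=\frac{2\sigma}{Nw^2}\,\mathbb E\sum_{k,l}f[\lambda_k,\lambda_l]\,|\langle\bar u_k,u_l\rangle|^2=O(1).$$

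The squared gradient of $\operatorname{Tr}\tilde Bf(M)$ in the variables $\gamma_i$ is at most

$$C+\frac CN\|\tilde B\|^2\sum_k(|\lambda_k|+\eta)^{-2}\lesssim\frac1\eta .$$

The Gaussian Poincaré inequality in $L^q$ bounds the fluctuation by $O(\eta^{-1/2})=O(N^{1/4})$. ∎

## APPENDIX B

We prove Lemma 8. On $\mathfrak p$ put $A=\omega-\alpha g|b\rangle\langle b|$. By Cauchy–Schwarz, $A\ge(1-g\chi_\theta)\omega\ge\nu$. The operator $L=A^{1/2}JA^{1/2}$ is self-adjoint, and $\nu\le|L|\lesssim1$. Define

$$Z_t=A^{1/2}\mathbf 1(L<0)e^{tL}A^{-1/2}b,\qquad D(t)=-\langle b,JZ_t\rangle=\big\langle A^{-1/2}b,\,|L|\mathbf 1(L<0)e^{tL}A^{-1/2}b\big\rangle .$$

Lemma 6 gives $\langle b,A^{-1}b\rangle\lesssim1$, and the bound on $D$ follows. The commutator in (6) is an instance of (3). The map $Y\mapsto Y^*$ is antiunitary, commutes with $A$, and anticommutes with $J$. Therefore $b=Z_0+Z_0^*$.

To bound the operator norm of $Z_t$, use

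$$\dot Z_t=AJZ_t=\omega JZ_t+\alpha gD(t)b,\qquad\|e^{-t\omega}Y\|\le2e^{-t\theta}\|Y\|\quad(Y\in\mathfrak p).$$

On the block $J=1$, integrate backwards from $t=\infty$. On the block $J=-1$, integrate forwards from $t=0$, where the initial value is fixed by $b=Z_0+Z_0^*$. This gives $\|Z_t\|\lesssim e^{-\nu t/2}$.

By (5), the error $\mathcal E_t=[\mathcal K,\Phi(Z_t)]-\Phi(\dot Z_t)$ equals

$$\alpha gD(t)r-\alpha gN^{-1/2}\phi\circ\Phi([B,Z_t])+\alpha[F,\Phi(Z_t)].$$

Lemmas 5 and 6 give

$$\|S\mathcal E_tP_1\|+\|P_1\mathcal E_tS\|\lesssim e^{-\nu t/2}\Big(\frac\varrho{1+t}+N^{-1/2}\Big).$$

Duhamel's formula yields

$$\Phi(Z_t)P_E=\int_0^\infty e^{-u\mathcal K}\mathcal E_{t+u}e^{u\mathcal K}P_E\,du,$$

$$P_E\Phi(Z_0)e^{-t\mathcal K}-P_Ee^{-t\mathcal K}\Phi(Z_t)=\int_0^tP_Ee^{-u\mathcal K}\mathcal E_ue^{-(t-u)\mathcal K}du .$$

Since $\|S^{-1}e^{-u\mathcal K}\|\le1+u^{-1/2}$ and $E\le\nu/4$, both integrals are $O(\varepsilon)$. The first proves (6). The second proves (7), once we write $\phi=\Phi(Z_0)+\Phi(Z_0)^*+r$. ∎

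## APPENDIX C

Here $g>g_c$, so $y_0\gtrsim1$. Expand the fermion operators in eigenmodes of $B$. This shows that an operator linear or quadratic in the fermions vanishes between spectral subspaces of $X$ at distance greater than $6/N$.

Let $\mathcal A$ be $\mathcal K$ or $\mathcal H_+-NU(y_0)$, and put $Q_j=\mathbf 1(X\le\frac34y_0-7j/N)$. Alternatively let $\mathcal A=\mathcal H-NU(y_0)$, and define $Q_j$ with $|X|$ in place of $X$. In each case Lemma 4 or Lemma 5 gives $Q_j\mathcal AQ_j\gtrsim NQ_j$.

Let $\Psi$ be a unit eigenvector of $\mathcal A$ with eigenvalue $E=O(1)$. Then

$$Q_j(\mathcal A-E)Q_j\Psi=-Q_j\mathcal A(Q_{j-1}-Q_j)\Psi .$$

Since $\|\mathcal A\|\lesssim N$, we get $\|Q_j\Psi\|\lesssim\|(Q_{j-1}-Q_j)\Psi\|$. Equivalently, $\|Q_j\Psi\|^2\le(1-\Lambda^{-C})\|Q_{j-1}\Psi\|^2$. Iterate $\lfloor Ny_0/28\rfloor$ times. The part of $\Psi$ in $X\le y_0/2$, respectively $|X|\le y_0/2$, then has norm at most $e^{-N/\Lambda^C}$.

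By Lemma 5 and the min–max principle,

$$\operatorname{rank}P_1\le\operatorname{rank}\mathbf 1(T_s\le\Lambda^C)\le e^{\Lambda^C\sqrt N}\operatorname{Tr}e^{-\sqrt NT_s}\le e^{O(\sqrt N)}.$$

The exponential bound therefore holds, with a larger $C$, for every unit vector in the range of $P_1$. This proves the claims about $F$ at the end of Section III. The index $j$ in Theorem 1 is likewise at most $e^{O(\sqrt N)}$, so the bound also holds on the spans used next.

Complex conjugation preserves $\mathcal H$ and reverses $X$. It maps $\mathcal H_+$ to the isospectral operator $\mathcal H_-=\mathcal H+N\mathbf 1(X>0)$. Work in the $n$-particle sector.

Take the first $j+1$ eigenvectors of $\mathcal H_+$ together with their conjugates. Up to exponentially small errors, they form an orthonormal system of eigenvectors of $\mathcal H$. Min–max gives

$$E_{2j+1}(n)\le E_j^+(n)+\tfrac12e^{-\sqrt N}.$$

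Conversely, consider the isometry $\Psi\mapsto(\mathbf 1(X>0)\Psi,\mathbf 1(X\le0)\Psi)$ on the span of the first $2j+1$ eigenvectors of $\mathcal H$. The quadratic form of $\mathcal H_+\oplus\mathcal H_-$ on the image differs from that of $\mathcal H$ only by terms supported in $|X|\le6/N$. These terms are exponentially small. Min–max gives

$$E_j^+(n)\le E_{2j}(n)+\tfrac12e^{-\sqrt N}.$$

This completes the proof of Theorem 1. ∎

## REFERENCES

1. F. J. Dyson, J. Math. Phys. **3**, 1199 (1962).
2. A. Kamenev and M. Mézard, *Wigner–Dyson statistics from the replica method*, cond-mat/9901110.
3. I. L. Kurland, I. L. Aleiner and B. L. Altshuler, Phys. Rev. B **62**, 14886 (2000).
4. I. L. Aleiner, P. W. Brouwer and L. I. Glazman, Phys. Rep. **358**, 309 (2002).
5. G. Murthy and H. Mathur, Phys. Rev. Lett. **89**, 126804 (2002).
6. G. Murthy and R. Shankar, *Quantum dots with disorder and interactions: a solvable large-g limit*, cond-mat/0209136.
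7. G. Murthy, R. Shankar, D. Herman and H. Mathur, Phys. Rev. B **69**, 075321 (2004).
8. N. Benedikter, P. T. Nam, M. Porta, B. Schlein and R. Seiringer, Invent. Math. **225**, 885 (2021).
9. M. R. Christiansen, C. Hainzl and P. T. Nam, Forum Math. Pi **11**, e32 (2023).
10. L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).
11. L. Erdős and H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, arXiv:1211.3786.
12. B. Landon and H.-T. Yau, Commun. Math. Phys. **355**, 949 (2017).
13. A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).
14. C. Hainzl, M. Porta and F. Rexze, Commun. Math. Phys. **374**, 485 (2020).
15. V. Bach, J. Fröhlich and I. M. Sigal, Adv. Math. **137**, 299 (1998).
16. S. Bravyi, M. B. Hastings and F. Verstraete, Phys. Rev. Lett. **97**, 050401 (2006).
17. G. Cipolloni, L. Erdős and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).
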